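# Cooperative Facility Location Games and Gromov Hyperbolicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of building facilities and connecting customers to them is shared fairly if no group of customers pays more than it would spend on its own. In the uncapacitated model, the whole cost can be shared fairly when the customers live on a tree. On other networks a subsidy may be needed. We ask which property of the underlying space governs its size.

The answer is Gromov's hyperbolicity constant $\delta$. Suppose that each customer's connection cost is a nondecreasing function of distance. Then fair prices pay for the facilities and for all but the last $4\delta$ units of length of every connection, and they can be computed in polynomial time. With $\delta$ measured at a base point, the constant 4 is best possible for this class of costs. Conversely, consider any geodesic space, with connection costs equal to distances and facilities available everywhere at a common price. We prove that the worst-case subsidy per customer is within an absolute constant factor of $\delta$. Finally, for the $p$-median problem with $n$ customers and every fixed $\varepsilon>0$, we find in polynomial time a solution of cost at most $(1+\varepsilon)(\mathrm{OPT}+8\delta n)$.

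**Keywords:** facility location, cooperative games, core, Gromov hyperbolicity, $p$-median.

## 1 Introduction

A set $N$ of $n$ customers is to be served by facilities built at some of $m$ candidate sites $F$. Building at site $i$ costs $f_i\ge0$, and a facility can serve any number of customers. Customers and sites are points of a metric space $(X,d)$. Connecting customer $j$ to site $i$ costs $c_{ij}=g_j(d(i,j))$, where $g_j:[0,\infty)\to[0,\infty)$ is nondecreasing. The function $g_j$ may describe a price per mile, for example, or a penalty for exceeding some distance. The costs are *linear* if $g_j(t)=t$ for all $j$.

Let $\mathrm{OPT}(S)$ be the least cost of serving a coalition $S\subseteq N$. An allocation $v\in\mathbb R^N$ is *fair* if
$$v(S):=\sum_{j\in S}v_j\le \mathrm{OPT}(S)\qquad\text{for all }S\subseteq N.$$
The *core* consists of the fair allocations with $v(N)=\mathrm{OPT}(N)$. The *subsidy* of the game is $\mathrm{OPT}(N)$ minus the largest amount that a fair allocation collects.

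Goemans and Skutella [8], extending a result of Kolen [13], identify this largest amount with the value of a linear programming relaxation. They show by a coloring argument that no subsidy is needed on a tree, which also follows from work of Trubin [17] and Kolen [13]. They also give a game on a cycle whose core is empty. Drèze, Le Breton, Savvateev and Weber [5] show that a uniform population in the Euclidean plane needs a small positive subsidy. For linear costs in general metrics, the worst ratio between total cost and recoverable cost is now known to be $1.463\ldots$; see Hajiaghayi, Mahdian and Mirrokni [10]. These results do not say how much subsidy a given space can require, or which spaces behave almost like trees.

We answer both questions in terms of a classical invariant. Fix a base point $o\in X$ and write
$$h(x):=d(o,x),\qquad (x|y):=\tfrac12\big(h(x)+h(y)-d(x,y)\big).$$
In a tree rooted at $o$, these are the depth of $x$ and the depth of the lowest common ancestor of $x$ and $y$. Following Gromov [9], we call the space *$\delta$-hyperbolic* if
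$$(x|z)\ \ge\ \min\{(x|y),(y|z)\}-\delta\qquad\text{for all }x,y,z\in X.\tag{1}$$
Let $\delta(X)\in[0,\infty]$ be the least such $\delta$. A change of base point changes it by a factor of at most 2. Trees have $\delta(X)=0$, the Euclidean plane has $\delta(X)=\infty$, and real hyperbolic space of any dimension has $\delta(X)\le\ln2$ [16].

Suppose that a central authority pays for the last $s$ units of length of every connection. We call $s$ the *allowance*. If the set $O\subseteq F$ is opened, the customers are left with the bill
$$\mathrm{cost}_s(O):=\sum_{i\in O}f_i+\sum_{j\in N}g_j\big((d(j,O)-s)_+\big),$$
where $t_+=\max\{t,0\}$. A coalition that leaves receives no allowance. After some preparation in Section 2, we prove in Section 3 that for $s=4\delta$ there is a solution whose bill is covered in full by a fair allocation. For linear costs, the subsidy is therefore at most $4\delta$ per customer, regardless of the size of the instance and of the distances traveled.

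Section 4 contains the converse. In every geodesic space, some population needs a subsidy of $\Omega(\delta(X))$ per customer. This holds even with linear costs and with facilities available at every point for a common price, so the example cannot be forced by a choice of sites. In this model the subsidy per customer is bounded if and only if the space is hyperbolic.

In Section 5 we turn to the $p$-median problem, where at most $p$ facilities may be opened. For linear costs we obtain an approximation scheme up to an additive error of $O(\delta)$ per customer. Section 6 shows that such an error is unavoidable unless P = NP. It also shows that, for general nondecreasing costs, an allowance below $4\delta$ can be entirely useless.

The closest earlier work is that of Chepoi and Estellon [4], who relate unweighted covering and packing by balls in hyperbolic spaces up to an increase of $O(\delta)$ in the radii. See also [3], and [6] for the $p$-center problem. Those results count facilities and do not treat opening costs or sums of connection costs. Such objectives can be handled through Gromov's approximation of a hyperbolic metric by a tree [9], but its error $O(\delta\log(n+m))$ grows with the instance. To our knowledge, neither an error of $O(\delta)$ for these problems nor the converse was known.

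All our results concern uncapacitated facilities. With capacities or quotas, the core can already be empty on a line [8].

## 2 Balls and packings

We first rewrite the connection costs as penalties for missed balls, as is customary on trees [13]. A *ball* is a pair $B=(j,r)$ with $j\in N$ and $r\ge0$. For $i\in F$ we write $i\in B$ if $d(i,j)\le r$. A set $O\subseteq F$ *$s$-serves* $B$ if $d(j,O)\le r+s$.

Let $r_1<\dots<r_q$ be the distinct distances from customer $j$ to the sites. We give $j$ the base cost $c^0_j:=g_j(r_1)$ and the balls $(j,r_1),\dots,(j,r_q)$. The ball $B=(j,r_k)$ has penalty $\pi_B:=g_j(r_{k+1})-g_j(r_k)$ if $k<q$, and $\pi_B:=\infty$ if $k=q$. Let $\mathcal B$ be the family of all these balls and put
$$\mathrm{pen}_s(O):=\sum_{j\in N}c_j^0+\sum_{B\in\mathcal B\text{ not $s$-served by }O}\pi_B .$$
Let $O\neq\emptyset$, and let $(j,r_k)$ be the smallest ball of $j$ that $O$ $s$-serves. Then $j$ contributes exactly $g_j(r_k)$ to $\mathrm{pen}_s(O)$, and $(d(j,O)-s)_+\le r_k$. Hence
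$$\sum_{j\in N}g_j\big((d(j,O)-s)_+\big)\ \le\ \mathrm{pen}_s(O),\quad\text{with equality for }s=0.\tag{2}$$

A *packing* is a vector $\alpha\in\mathbb R^{\mathcal B}$ with
$$0\le\alpha_B\le\pi_B\quad\text{for all }B\in\mathcal B,\qquad\sum_{B\ni i}\alpha_B\le f_i\quad\text{for all }i\in F.$$

**Lemma 2.1.** *Let $\alpha$ be a packing, and let $v_j$ be $c_j^0$ plus the sum of $\alpha_B$ over the balls of customer $j$. Then $v$ is fair.*

*Proof.* Let $O$ be an optimal set of facilities for a coalition $S$, and consider the balls of the members of $S$. Those that meet $O$ have total $\alpha$-value at most $\sum_{i\in O}f_i$. Each of the others has $\alpha_B\le\pi_B$. The equality case of (2), applied to $S$, gives $v(S)\le\mathrm{OPT}(S)$. □

For a ball $B=(j,r)$ define $\mathrm{top}(B):=h(j)-r$. On a tree, if the ball does not contain the root, this is the depth of its highest point. By the definition of $(i|j)$,
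$$i\in B\iff (i|j)\ge\tfrac12\big(h(i)+\mathrm{top}(B)\big).\tag{3}$$
Our algorithms use hyperbolicity only through the next lemma, which applies to balls of arbitrary radii.

**Lemma 2.2.** *Let the metric be $\delta$-hyperbolic, and let $B=(j,r)$ and $B'=(j',r')$ satisfy $\mathrm{top}(B)\ge\mathrm{top}(B')$. If $i$ lies in both balls, $i'\in B$ and $h(i')\le h(i)$, then $d(i',j')\le r'+4\delta$.*

*Proof.* Put $\tau:=\frac12(h(i')+\mathrm{top}(B'))$. By (3), each of $(i'|j)$, $(j|i)$ and $(i|j')$ is at least $\tau$. Two applications of (1) give $(i'|j')\ge\tau-2\delta$. Thus
$$d(i',j')=h(i')+h(j')-2(i'|j')\le h(j')-\mathrm{top}(B')+4\delta=r'+4\delta.\qquad\square$$

For $\delta=0$ this is the forbidden-submatrix condition for totally balanced matrices of Hoffman, Kolen and Sakarovitch [11].

## 3 On the existence of fair allocations in hyperbolic spaces

We combine the greedy dual solution of [11, 13] with a pruning step of the kind used by Jain and Vazirani [12]. The balls and sites are ordered so that Lemma 2.2 is needed only once for each ball. The errors therefore do not accumulate.

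**Lemma 3.1.** *Let the metric be $\delta$-hyperbolic. For any opening costs $f_i\geq 0$ and any penalties $\pi_B\in[0,\infty]$, one can compute in polynomial time a packing $\alpha$ and a set $O\subseteq F$ such that*
$$\sum_{i\in O}f_i+\sum_{B\in\mathcal B\text{ not $4\delta$-served by }O}\pi_B\ \le\ \sum_{B\in\mathcal B}\alpha_B .$$

*Proof.* Start with $\alpha=0$ and go through the balls in order of nonincreasing top. Raise each $\alpha_B$ as far as the packing constraints permit. This value is finite, since every ball of $\mathcal B$ contains a site.

Call a site $i$ *tight* if $\sum_{B\ni i}\alpha_B=f_i$. Say that two sites *conflict* if they lie in a common ball with $\alpha_B>0$. Once all balls are processed, go through the tight sites in order of nondecreasing $h$. Add a site to $O$ if it conflicts with no site already in $O$.

We show that every ball $B'$ with $\alpha_{B'}<\pi_{B'}$ is $4\delta$-served. Immediately after $B'$ is processed, some site $i\in B'$ is tight. If $i\in O$, we are done. Otherwise there are a site $i'\in O$ with $h(i')\le h(i)$ and a ball $B$ with $\alpha_B>0$ that contains both $i$ and $i'$. Every ball that contains $i$ and is processed after $B'$ receives the value 0. So $B$ is processed no later than $B'$, and $\mathrm{top}(B)\ge\mathrm{top}(B')$. By Lemma 2.2, the site $i'$ $4\delta$-serves $B'$.

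All sites of $O$ are tight, and a ball with $\alpha_B>0$ contains at most one of them. Therefore $\sum_{i\in O}f_i$ equals the total $\alpha$-value of the balls that meet $O$. A ball that is not $4\delta$-served does not meet $O$ and has $\pi_B=\alpha_B$. The inequality follows. □

**Theorem 3.2.** *Consider an uncapacitated facility location game in a $\delta$-hyperbolic metric space, with arbitrary opening costs $f_i\geq0$ and nondecreasing functions $g_j$. One can compute in polynomial time a non-empty set $O\subseteq F$ and a fair allocation $v$ with*
$$\mathrm{cost}_{4\delta}(O)\ \le\ \sum_{i\in O}f_i+\mathrm{pen}_{4\delta}(O)\ \le\ v(N).$$

*Proof.* Apply Lemma 3.1 with the penalties of Section 2, and define $v$ as in Lemma 2.1. Some penalties are infinite, so $O\ne\emptyset$. The first inequality is (2), and the second is Lemma 3.1. □

The algorithm does not need to know $\delta$. For $\delta=0$ we recover the theorem on trees [8, Theorem 4.5]. For linear costs we have $\mathrm{cost}_0(O)\le\mathrm{cost}_{4\delta}(O)+4\delta n$, which gives the following.

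**Corollary 3.3.** *For linear costs in a $\delta$-hyperbolic metric space, the subsidy is at most $4\delta n$, and a solution of cost at most $\mathrm{OPT}(N)+4\delta n$ can be computed in polynomial time.*

The coloring argument of [8] rounds a fractional solution on a tree without loss. This also extends to hyperbolic spaces, by the usual duality between rounding and integrality gaps (cf. [2]). For $y\in[0,1]^F$ write $y(B):=\sum_{i\in B}y_i$.

**Corollary 3.4.** *Let the metric be $\delta$-hyperbolic and let $y\in[0,1]^F$. There is a random set $O\subseteq F$ with $\Pr[i\in O]=y_i$ for all $i\in F$ and*
$$\Pr[d(j,O)\le r+4\delta]\ \ge\ \min\{1,y(B)\}\qquad\text{for every ball }B=(j,r).$$

*Proof.* It suffices to consider $B\in\mathcal B$. Put $z_B:=(1-y(B))_+$. For any finite nonnegative $f$ and $\pi$, every packing satisfies
$$\sum_B\alpha_B\le\sum_B\big(\alpha_B\,y(B)+\pi_Bz_B\big)\le\sum_if_iy_i+\sum_B\pi_Bz_B .$$
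Associate with each $O\subseteq F$ the 0/1 vector that marks its sites and the balls it does not $4\delta$-serve. By Lemma 3.1, no nonnegative linear function is smaller at $(y,z)$ than at all these vectors. By the separation theorem, some convex combination of them is componentwise at most $(y,z)$. This gives the required distribution with $\Pr[i\in O]\le y_i$. Opening further sites at random yields equality. □

## 4 On the necessity of hyperbolicity

A metric space is *geodesic* if any two points $x,y$ are joined by a path $[x,y]$ of length $d(x,y)$. Examples are normed spaces and finite connected networks, provided that the interior points of edges are included.

In a *plain game* on $X$, finitely many customers have linear costs, and a facility can be opened at any point of $X$ for a common price. Here $\mathrm{OPT}(S)$ is defined as an infimum. Let $\sigma(X)$ be the supremum, over all plain games on $X$, of the subsidy divided by the number of customers.

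**Theorem 4.1.** *There is an absolute constant $c>0$ such that every geodesic space $X$ satisfies*
$$c\,\delta(X)\ \le\ \sigma(X)\ \le\ 4\,\delta(X).$$

The geodesic spaces with $\delta(X)=0$ are the real trees, see [1]. They are therefore the only geodesic spaces on which every plain game has a non-empty core. Our proof gives $c=10^{-23}$, and we have not tried to optimize this value.

For the lower bound we first find a closed curve in $X$ that is almost straight on a small scale and does not come back near itself. We then place customers on it so that only groups of three neighbors can be served efficiently.

### 4.1 Finding a cycle

The *width* of a geodesic triangle is the largest distance from a point on one of its sides to the union of the other two sides.

We recall why $\delta(X)\le3\Delta$ if all triangles have width at most $\Delta$. Let $x,y,z\in X$. By connectedness, some $w\in[x,z]$ is within $\Delta$ of both $[o,x]$ and $[o,z]$. Then $h(x)\ge h(w)+d(w,x)-2\Delta$, and likewise for $z$. Adding these inequalities gives $h(w)\le(x|z)+2\Delta$. The point $w$ is also within $\Delta$ of some $w'\in[x,y]\cup[y,z]$. The triangle inequality now yields $\min\{(x|y),(y|z)\}\le h(w')\le(x|z)+3\Delta$.

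In the rest of this section $n:=10^9$, and $|t-t'|$ denotes distance along a circle.

**Lemma 4.2.** *Let the geodesic space $X$ contain a triangle of width $D>0$. Then there are a number $s\ge D/(5000n)$ and a 1-Lipschitz map $\gamma$ from a circle of length $ns$ to $X$ such that*
$$d(\gamma(t),\gamma(t'))\ \ge\ \min\{|t-t'|,5s\}-s/100\qquad\text{for all }t,t'.\tag{4}$$

*Proof.* Let the triangle have vertices $x,y,z$, and let its width be attained at $w\in[x,y]$. The following claim is a version of a standard step in the study of isoperimetric inequalities [1, Chapter III.H]. We prove it after the lemma.

**Claim 1.** *There is a closed curve of length at most $40D$ that consists of a segment $[x',y']\subseteq[x,y]$ containing $w$ and a path from $y'$ to $x'$ that stays at distance at least $D$ from $w$.*

Define the 1-Lipschitz functions $\varphi:=(D-d(w,\cdot))_+$ and $\psi:=d(x',\cdot)$. For a closed curve $\gamma$ of length $L$, parametrized by arc length, put
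$$A(\gamma):=\int_0^L\varphi(\gamma(t))\,(\psi\circ\gamma)'(t)\,dt .$$
This is a signed area. Wenger [18] uses integrals of this kind to characterize trees and hyperbolic spaces. Along $\gamma$, the function $\varphi$ stays within $L/4$ of a constant, and subtracting a constant from $\varphi$ does not change the integral. Hence
$$|A(\gamma)|\le L^2/4.\tag{5}$$
The curve of Claim 1 has $A=D^2$. Indeed, $\psi$ grows at unit speed along $[x',y']$, both endpoints are at distance at least $D$ from $w$, and $\varphi$ vanishes on the return path.

Let $R$ be the supremum of $A(\gamma)/L^{3/2}$ over closed curves of length $0<L\le40D$. It is finite by (5), and $R\ge D^2/(40D)^{3/2}$. Put $\xi:=1/(200n)$ and choose such a curve $\gamma$ with $A(\gamma)\ge(1-\xi)RL^{3/2}$. From (5) and $L\le 40D$ we get
$$L\ge16(1-\xi)^2R^2\ge D/5000,\qquad R\sqrt L\ge L/1600.$$
Set $s:=L/n$, so that $\xi L=s/200$.

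Fix $t,t'$, and let $a:=|t-t'|\le L/2$ and $b:=d(\gamma(t),\gamma(t'))\le a$. A geodesic between the two points splits $\gamma$ into closed curves $\gamma_1$ and $\gamma_2$ of lengths $a+b$ and $L-a+b$. Both lengths are at most $L$. The geodesic is traversed once in each direction, so $A(\gamma)=A(\gamma_1)+A(\gamma_2)$. By the definition of $R$, we have $A(\gamma_2)\le R\sqrt L\,(L-a+b)$. Therefore
$$a-b-\frac s{200}\ \le\ \frac{A(\gamma_1)}{R\sqrt L}.\tag{6}$$

Suppose first that $a\le40s$. By (5), $A(\gamma_1)\le a^2$. The right-hand side of (6) is then at most $1600a^2/L\le1600^2s/n\le s/200$, and (4) follows.

Suppose now that $a>40s$. If $b\ge a/8$, then (4) holds. Otherwise $a+b\le9L/16$, so
$$A(\gamma_1)\le R(a+b)^{3/2}\le\tfrac34R\sqrt L\,(a+b).$$
Then (6) gives $7b\ge a-s/50$, and so $b\ge5s$. □

*Proof of Claim 1.* All points of $\Gamma:=[x,z]\cup[z,y]$ are at distance at least $D$ from $w$. If $d(w,x)\le2D$, put $x'=x''=x$. Otherwise let $x'\in[w,x]$ be at distance $2D$ from $w$, and choose $x''\in\Gamma$ with $d(x',x'')\le D$. In both cases $[x',x'']$ stays at distance at least $D$ from $w$, and $d(w,x'')\le3D$. Define $y'$ and $y''$ in the same way.

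It remains to join $x''$ to $y''$ by a path of length at most $34D$ that stays at distance at least $D$ from $w$. If they lie on a common side of $\Gamma$, the part of that side between them will do, since $d(x'',y'')\le6D$.

Otherwise both $[x,z]$ and $[y,z]$ pass within $3D$ of $w$. For every $u\in[x,w]$ we then have
$$d(z,u)\ \ge\ d(z,x)-d(x,w)\ \ge\ d(z,w)-6D,$$
and symmetrically $d(z,u)\ge d(z,w)-6D$ for $u\in[w,y]$. Walk from $x''$ along its side toward $z$. Stop after length $11D$ or on reaching $z$, and call the point reached $q$.

If $q=z$, put $q':=z$. If not, then $d(z,q)\le d(z,w)-8D$, so $q$ is at distance at least $2D$ from $[x,y]$. Since the triangle has width $D$, there is a point $q'$ on the side containing $y''$ with $d(q,q')\le D$. The geodesic $[q,q']$ stays at distance at least $D$ from $w$. In either case the path from $x''$ through $q$ and $q'$ to $y''$ has length at most $11D+D+18D$. □

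### 4.2 A game on the cycle

On a true cycle with unit spacing and opening cost 2, three consecutive customers form the most efficient group. A subsidy is then needed whenever $n$ is not divisible by 3. On our curve, the small errors in (4) could add up to more than this subsidy. We remove their effect by moving the customers slightly.

*Proof of Theorem 4.1.* For the upper bound, take a plain game and $\varepsilon>0$. Choose a finite set of sites that contains, for every coalition, a solution within $\varepsilon$ of optimal. Apply Corollary 3.3 to these sites and lower every price by $\varepsilon$. The resulting allocation is fair in the plain game, and it falls short of the optimum by at most $4\delta(X)+\varepsilon$ per customer.

For the lower bound, take a triangle of width $D>0$ and the curve $\gamma$ of Lemma 4.2. Rescale the metric so that $s=1$, and let the opening cost be 2. Customers are indexed modulo $n$. For $e\in[0,0.01]^n$ define
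$$t_j:=j-\tfrac13(e_{j+1}-e_{j-1}),\qquad P_j:=\gamma(t_j),\qquad M_j:=\inf_{x\in X}\sum_{k=j-1}^{j+1}d(x,P_k),$$
where $t_{j+n}=t_j+n$. The choice $x=P_j$ shows that $M_j\le t_{j+1}-t_{j-1}$. By (4),
$$M_j\ge d(P_{j-1},P_{j+1})\ge t_{j+1}-t_{j-1}-0.01 .$$
Thus $e\mapsto(t_{j+1}-t_{j-1}-M_j)_j$ is a continuous map of $[0,0.01]^n$ into itself. By Brouwer's theorem it has a fixed point $e$. We place the customers at the corresponding points $P_j$. The fixed point equation reads
$$M_j=2-\tfrac13(e_{j-2}+e_j+e_{j+2}).$$
Hence the numbers $\bar v_j:=\frac43-\frac13(e_{j-1}-e_j+e_{j+1})$ satisfy $\bar v_j\le1.34$ and
$$\bar v_{j-1}+\bar v_j+\bar v_{j+1}=2+M_j .\tag{7}$$
A fair allocation charges the customers $j-1,j,j+1$ at most $2+M_j$ in total. Summing over $j$ shows that it collects at most $\bar v(N)$.

We now bound $\mathrm{OPT}(N)$ from below. For $x\in X$ and $S\subseteq N$ put
$$E(x,S):=2+\sum_{j\in S}\big(d(x,P_j)-\bar v_j\big).$$
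Let $S_0:=\{j\in S:d(x,P_j)<3/2\}$. Each member of $S\setminus S_0$ contributes at least $0.16$ to $E(x,S)$. By (4), $d(P_j,P_k)\ge\min\{|j-k|,5\}-0.02$, so $S_0$ lies within four consecutive indices. The triangle inequality and (7) give the following bounds.

| $S_0$ | lower bound on $E(x,S_0)$ |
|---|---|
| at most one customer | $2-1.34=0.66$ |
| two customers | $2+0.98-2.68=0.30$ |
| three consecutive customers | $0$ |
| three non-consecutive customers | $2+2.98-4.02=0.96$ |
| four customers | $2+2.98+0.98-5.36=0.60$ |

So $E(x,S)\ge0$ always, and $E(x,S)\ge0.16$ unless $S$ consists of three consecutive customers.

Every solution partitions $N$ into the sets served by its facilities. Its cost is $\bar v(N)$ plus the corresponding values of $E$. As $n$ is not divisible by 3, we obtain $\mathrm{OPT}(N)\ge\bar v(N)+0.16$. Undoing the scaling,
$$\sigma(X)\ \ge\ \frac{0.16\,s}{n}\ \ge\ \frac{0.16\,D}{5000\,n^2}.$$
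The supremum of the widths $D$ is at least $\delta(X)/3$, and the theorem follows. □

## 5 The $p$-median problem

We now drop the opening costs and allow at most $p\ge1$ facilities. Let $\mathrm{OPT}_p$ be the least total connection cost. We assume rational input, scaled so that the $c_{ij}$ are integers. The least $\delta$ for which (1) holds on $N\cup F\cup\{o\}$ can be computed by inspecting all triples.

**Theorem 5.1.** *Let the metric be $\delta$-hyperbolic, let the $g_j$ be nondecreasing, and let $0<\varepsilon\le1$. One can compute in polynomial time a non-empty set $O$ of at most $p+21/\varepsilon$ sites with*
$$\sum_{j\in N}g_j\big((d(j,O)-8\delta)_+\big)\ \le\ (1+\varepsilon)\,\mathrm{OPT}_p .$$

As in [12], we put a price on facilities to obtain one solution with too many of them and one with few enough. We then show that their interaction is described by a forest. This extends an idea of Mestre [15] for totally balanced matrices.

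*Proof.* Put $\eta:=\varepsilon/5$. Let $O_\lambda$ be the set given by Theorem 3.2 when all opening costs equal $\lambda$. A fair allocation then collects at most $\lambda p+\mathrm{OPT}_p$, so
$$\mathrm{pen}_{4\delta}(O_\lambda)\ \le\ \mathrm{OPT}_p+\lambda(p-|O_\lambda|).\tag{8}$$
If $|O_0|\le p$, we are done by (2). For $\lambda>\sum_j\max_ic_{ij}$, inequality (8) forces $|O_\lambda|\le p$. Bisection therefore finds prices $\lambda_1<\lambda_2\le\lambda_1+\eta/m$ whose solutions $V_1,V_2$ satisfy $|V_1|>p\ge|V_2|$. Choose $\theta\in[0,1)$ with $\theta|V_1|+(1-\theta)|V_2|=p$. By (8),
$$\theta\,\mathrm{pen}_{4\delta}(V_1)+(1-\theta)\,\mathrm{pen}_{4\delta}(V_2)\ \le\ \mathrm{OPT}_p+\eta .\tag{9}$$

Let $V$ be the disjoint union of $V_1$ and $V_2$, so that a site in both sets appears twice. Order $V$ by nondecreasing $h$. For $B=(j,r)\in\mathcal B$ write $B^+:=(j,r+4\delta)$. Call $B$ *double* if $B^+$ meets both $V_1$ and $V_2$. In that case choose an element of each set in $B^+$. Denote the later one in our order by $\mathrm{low}(B)$ and the earlier one by $\mathrm{up}(B)$.

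For each $u\in V$ that occurs as $\mathrm{low}(B)$, let $B_u$ be such a ball with the largest top, and make $\mathrm{up}(B_u)$ the parent of $u$. Parents precede their children, so this defines a forest. Each of its edges joins $V_1$ to $V_2$. Consider a double ball $B=(j,r)$ with $\mathrm{low}(B)=u$. Lemma 2.2, applied to $B_u^+$ and $B^+$, shows that the parent of $u$ is within distance $r+8\delta$ of $j$. So is $u$ itself. Hence every vertex cover of the forest $8\delta$-serves all double balls.

The balls of infinite penalty are double, so the forest has an edge and all other balls have finite penalties. Define weights $w$ on $V$, starting from 0. Whenever $B^+$ meets exactly one of $V_1,V_2$, add $\pi_B$ to the weight of one element of $V$ in $B^+$. Let $K$ be the sum of the base costs and of the penalties of the balls for which $B^+$ meets neither set. Then
$$\mathrm{pen}_{4\delta}(V_1)=K+w(V_2),\qquad\mathrm{pen}_{4\delta}(V_2)=K+w(V_1).$$
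Moreover, every independent set $I$ of the forest satisfies $\mathrm{pen}_{8\delta}(V\setminus I)\le K+w(I)$.

**Claim 2.** *Let a forest have color classes $H,L$ and vertex weights $w\ge0$. Let $0\le\mu\le1/2$ and $W:=\mu w(H)+(1-\mu)w(L)$. One can find in polynomial time an independent set $I$ with*
$$|I|\ge\mu|H|+(1-\mu)|L|-4/\eta-1,\qquad w(I)\le(1+2\eta)W .$$

We postpone the proof. Apply the claim with coefficient $1-\theta$ on $V_1$ and $\theta$ on $V_2$, taking for $H$ the class with the smaller coefficient. Since $(1-\theta)|V_1|+\theta|V_2|=|V|-p$, the non-empty set $O:=V\setminus I$ has at most $p+4/\eta+1\le p+21/\varepsilon$ elements. The left-hand side of (9) equals $K+W$, so
$$\mathrm{pen}_{8\delta}(O)\le(1+2\eta)(\mathrm{OPT}_p+\eta).$$
If $\mathrm{OPT}_p\ge1$, this is at most $(1+\varepsilon)\mathrm{OPT}_p$. If $\mathrm{OPT}_p=0$, it is less than 1, and $\mathrm{pen}_{8\delta}(O)=0$ by integrality. Inequality (2) completes the proof. □

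*Proof of Claim 2.* If $\mu=0$, take $I=L$. If $\mu>0$ and $W=0$, all weights vanish and we take the larger class. Otherwise put $M:=1/(\mu\eta)$. The total weight is at most $W/\mu=M\eta W$.

Root every tree. Repeatedly choose a vertex whose remaining subtree weighs more than $\eta W$ while those of its children do not. Add this vertex to a set $Z$ and set its subtree aside. At the end $|Z|\le M$, and every component of the forest minus $Z$ weighs at most $\eta W$.

Group these components according to the parent of their root, with one more group for the components without such a parent. Within each group, merge components greedily into *pieces* of weight at most $2\eta W$, so that at most one piece in the group weighs $\eta W$ or less. Let $k_P$ be the number of vertices of $Z$ adjacent to the piece $P$. At most $M+|Z|$ pieces have a parent in $Z$, and each vertex of $Z$ has its own parent in at most one piece. Thus $\sum_Pk_P\le3M$. Finally, make each vertex of $Z\cap L$ a *special* piece with $k_P:=0$.

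Start from $I=L$. To *switch* a piece $P$, remove $P\cap L$ from $I$ and add $P\cap H$. If $P$ is not special, also remove its neighbors in $Z$. The set $I$ remains independent after any collection of switches. If $x$ is the 0/1 vector of switched pieces, then
$$|I|\ge a(x):=|L|+\sum_Px_P\big(|P\cap H|-|P\cap L|-k_P\big),$$
$$w(I)\le b(x):=w(L)+\sum_Px_P\big(w(P\cap H)-w(P\cap L)\big).$$
The fractional vector $x^0$ with all entries equal to $\mu$ has $b(x^0)\le W$ and
$$a(x^0)\ge\mu|H|+(1-\mu)|L|-\mu(|Z|+3M)\ge\mu|H|+(1-\mu)|L|-4/\eta .$$
Minimize $b(x)$ subject to $a(x)\ge a(x^0)$ and $0\le x\le1$. An optimal vertex has at most one fractional entry. If that entry belongs to a special piece, round it up. This lowers $a$ by at most 1 and does not raise $b$. Otherwise round it in a direction that does not lower $a$. This raises $b$ by at most $2\eta W$. □

For linear costs the extra facilities can be removed. We use the two main lemmas in the reduction of Li and Svensson [14], which together give the following. For any fixed integer $k$ and fixed $\varepsilon>0$, one can list in polynomial time subsets $F'\subseteq F$, at least one of which has two properties. First, $F'$ contains an optimal solution. Second, their polynomial-time procedure turns any $T\subseteq F'$ of at most $p+k$ sites and connection cost $C$ into a solution with at most $p$ sites and connection cost at most $(1+\varepsilon)\max\{C,\mathrm{OPT}_p\}$.

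**Corollary 5.2.** *For linear costs in a $\delta$-hyperbolic metric space and every fixed $\varepsilon>0$, one can compute in polynomial time a set of at most $p$ sites whose connection cost is at most $(1+\varepsilon)(\mathrm{OPT}_p+8\delta n)$.*

*Proof.* Apply Theorem 5.1 and then the above procedure to every listed set $F'$, and keep the best solution. For the right $F'$ we have $C\le(1+\varepsilon)\mathrm{OPT}_p+8\delta n$. The final cost is thus at most $(1+\varepsilon)^2(\mathrm{OPT}_p+8\delta n)$, and it remains to rescale $\varepsilon$. □

## 6 On the limits of smaller allowances

With allowance $4\delta$, fair prices cover the entire bill. With any smaller allowance they may cover only a vanishing fraction of it. Recall that $\delta$ refers to inequality (1) at the given base point.

**Theorem 6.1.** *Fix rational numbers $\delta>0$ and $0\le s<4\delta$.*

i) *For infinitely many $n$ there are $\delta$-hyperbolic games with nondecreasing costs in which every fair allocation collects less than 2, while $\mathrm{cost}_s(O)\ge\log_2(n+1)$ for every non-empty $O$.*

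ii) *For $\delta$-hyperbolic games with nondecreasing costs, it is NP-hard to find a set $O$ with $\mathrm{cost}_s(O)\le\mathrm{OPT}(N)$.*

iii) *For linear costs in $\delta$-hyperbolic metrics, it is NP-hard to find at most $p$ sites with connection cost at most $1.1\,\mathrm{OPT}_p+\delta n$.*

*Proof.* Take a set cover instance, with the elements as customers and the sets as sites. Give two distinct points distance $4\delta$, $6\delta$ or $8\delta$ according as their distance in the incidence graph is 1, 2 or larger. Add a base point at distance $4\delta$ from all of them. This is a metric, because all nonzero distances lie in $[4\delta,8\delta]$.

In the three cases $(x|y)$ equals $2\delta$, $\delta$ and 0, and products involving the base point vanish. Inequality (1) is immediate unless $x$ and $z$ are both adjacent to $y$. In that case $(x|z)\ge\delta$, so (1) holds as well. A customer is at distance $4\delta$ from the sets that contain it and at distance $8\delta$ from all other sets.

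Let $f_i=1$. Let $g_j(t)=0$ for $t\le4\delta$ and $g_j(t)=m+1$ otherwise. Since $8\delta-s>4\delta$, we have $\mathrm{cost}_s(O)=|O|$ if $O$ is a cover, and $\mathrm{cost}_s(O)>m$ if it is not. A set $O$ as in ii) is therefore a minimum cover, which proves ii).

For i) we use the standard gap instance for set cover, which is also invoked in [8]. Elements and sets are indexed by the $n=2^q-1$ nonzero vectors of $\mathbb F_2^q$, and set $i$ contains element $j$ if $\langle i,j\rangle=1$. A cover must span the space, so it has at least $q$ members. A fair allocation charges the elements of each set at most 1 in total, and every element lies in $2^{q-1}$ sets. Hence $v(N)\le n/2^{q-1}<2$.

For iii), Feige [7] proved that, for every $\varepsilon>0$, it is NP-hard to distinguish instances in which $p$ sets cover all elements from those in which any $p$ sets cover at most a fraction $1-1/e+\varepsilon$. In the first case $\mathrm{OPT}_p=4\delta n$, so the required solution costs at most $5.4\,\delta n$. In the second case, for small $\varepsilon$, every solution costs at least $5.44\,\delta n$. □
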